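# THE EXACT MINIMAX UNIFORM RISK FOR THE MEAN FUNCTION OF A COUNTING PROCESS UNDER OPTIMALLY SCHEDULED PANEL COUNTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the mean function of a counting process can be estimated in the supremum norm on $[0,1]$, when each of $n$ subjects is seen at most $K\ge2$ times and the investigator chooses the times. The event rate lies between two positive constants, the larger being $M$, and need not be smooth. For Poisson processes we find the minimax risk up to a factor $1+o(1)$ for every sequence $K=K_n$. The minimum is over all estimators and all observation schemes, including schemes that depend on earlier responses. If $K=o(\log^3n)$, the risk is asymptotic to $(2\pi)^{-1}[M\log^3n/\{n(K-1)\}]^{1/2}$, and this remains true when non-Poisson processes satisfying a factorial moment bound are admitted. In both classes, the rate $n^{-1/2}$ is attainable if and only if $K$ is at least of order $\log^3n$. The upper bounds come from a monotone generalized least squares estimator and a schedule drawn in advance.

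*Key words and phrases:* Adaptive design, generalized least squares, log-correlated Gaussian process, minimax constant, monotonicity constraint.

## 1. Introduction

A recurrent event study that sees its subjects only at occasional visits records panel counts in place of the full counting processes $N_1,\ldots,N_n$. With full records, the sample mean $\bar N_n=n^{-1}\sum N_i$ estimates $\Lambda_0(t)=\mathrm E\{N(t)\}$ with uniform error of order $n^{-1/2}$. We ask how much of this accuracy must be lost when only $K$ visits per subject are allowed.

Sun and Kalbfleisch (1995) estimate $\Lambda_0$ by isotonic regression. Wellner and Zhang (2000, 2007) study likelihood-based estimators and obtain the rate $n^{-1/3}$, which Lu, Zhang and Huang (2007) improve under smoothness assumptions. Hu, Lagakos and Lockhart (2009) introduce monotone generalized least squares estimators, with the aim of gaining efficiency without a Poisson model. They compare several weights under two observation schemes, and leave open both the best weight and the treatment of response-dependent visits. In all of this work the observation scheme is given.

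Related problems suggest that the scheme matters a great deal. For a single interval-censored event, nearby visits improve the rate to $(n\log n)^{-1/3}$ (Birgé (1999), Groeneboom and Ketelaars (2011)). Jewell, van der Laan and Shiboski (2006) optimize a single monitoring time for estimating functionals. Dai, Lin and Slivkins (2026) estimate a distribution function from queries on a binary tree of intervals, so the idea that two well-placed looks can nearly replace complete data is already present in their work.

Such trees are familiar from differentially private counting (Dwork, Naor, Pitassi and Rothblum (2010)). In that problem, Henzinger, Upadhyay and Upadhyay (2023) find the leading constant $\pi^{-2}$ for the mean squared error of matrix mechanisms, and Bairaktari, Dahl and Larsen (2026) prove a lower bound of order $\log^{3/2}n$ for the maximum error. Liu, Chang and Hu (2026) obtain the order $\log^2n/n$ for the integrated squared error of a distribution function under local privacy. These lower bounds concern privacy constraints and do not apply to visit schedules. We know of no earlier sharp result for the uniform risk over such schedules.

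This paper optimizes the scheme and the estimator together, for event rates bounded away from zero and infinity. Section 2 gives the minimax risk. Section 3 constructs a scheme and a weight for which the estimator of Hu, Lagakos and Lockhart (2009) yields the upper bound. Section 4 considers the number of visits, and Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2. The Minimax Risk over Observation Schemes

Let $N_1,\ldots,N_n$ be independent copies of a counting process $N$ on $[0,1]$ with $N(0)=0$. Fix constants $0<\gamma<M\le C_0$.

*Condition A:* $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$, where $\lambda_0$ is measurable and $\gamma\le\lambda_0\le M$.

*Condition B:* For each $k\ge1$ and each Borel set $A\subset[0,1]^k$, the expected number of ordered $k$-tuples of distinct events with times in $A$ is at most $k!\,C_0^k|A|$, where $|A|$ is Lebesgue measure.

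Let $\mathcal P$ be the class of processes satisfying both conditions, and let $\mathcal P_0\subset\mathcal P$ consist of the Poisson processes satisfying Condition A. For suitable $C_0$, Condition B also covers gamma-mixed Poisson processes and processes with bounded conditional intensity.

An *observation scheme with $K$ visits* is a sequential rule. At each step it either stops, or selects a subject $i$ and a time $t$ later than that subject's previous visit and records $N_i(t)$. Its decisions may depend on independent randomization and on all counts recorded so far. No subject may be selected more than $K$ times. For a class $\mathcal Q$ of processes, put

$$R_n(K;\mathcal Q)=\inf_{\text{schemes}}\ \inf_{\tilde\Lambda}\ \sup_{\mathcal Q}\ \mathrm E\|\tilde\Lambda-\Lambda_0\|_\infty ,$$

where $\tilde\Lambda$ ranges over all estimators.

Let $\mathbb B$ be standard Brownian motion, and let $\mathcal G$ be the set of positive continuous probability densities on $[0,1]$. Define

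$$\Psi(a)=\inf_{g\in\mathcal G}\mathrm E\sup_{0\le t\le1}\Big\{|\mathbb B(t)|+\frac a{\sqrt{g(t)}}\Big\},\qquad a_n=\frac{(\log n)^{3/2}}{2\pi\sqrt{K-1}}. \tag{2.1}$$

Then $\Psi(0)=\sqrt{\pi/2}$. Since $\min g\le1$ for every $g$, and $g\equiv1$ is allowed,

$$\max\{\Psi(0),a\}\le\Psi(a)\le\Psi(0)+a. \tag{2.2}$$

Also $\Psi(a)\le\Psi(a')\le(a'/a)\Psi(a)$ for $0<a<a'$. Hence $\Psi$ is continuous on $[0,\infty)$.

**Theorem 1.** *Let $K=K_n\ge2$ be any sequence of integers. As $n\to\infty$,*

$$R_n(K;\mathcal P_0)=\{1+o(1)\}\sqrt{M/n}\;\Psi(a_n), \tag{2.3}$$

*and $R_n(K;\mathcal P)$ is of exact order $(1+a_n)/\sqrt n$. If $K=o(\log^3n)$, then for both $\mathcal Q=\mathcal P_0$ and $\mathcal Q=\mathcal P$,*

$$R_n(K;\mathcal Q)=\{1+o(1)\}\frac1{2\pi}\sqrt{\frac{M\log^3n}{n(K-1)}}. \tag{2.4}$$

The proof is in Appendix A. In (2.1), the Brownian motion is the error that would remain under continuous observation. The second term is the price of intermittent observation when visits have density $g$.

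The value (2.3) does not involve $\gamma$, so it holds in arbitrarily narrow ranges of rates. The loss is also invariant under changes of time scale. Thus, for Poisson rates between $\gamma' b(t)$ and $b(t)$ on $[0,\tau]$, with $b$ known, positive and integrable and $0<\gamma'<1$, formula (2.3) holds with $M=\int_0^\tau b$.

## 3. Construction of the Scheme and the Estimator

### 3.1. The observation scheme

Fix $g\in\mathcal G$, with distribution function $G$. Put $L=\frac12\log n$ and

$$K_*=\min(K-1,\lceil L^4\rceil),\quad q=\lceil L^{5/2}/K_*\rceil,\quad Q=qK_*,\quad r=\lfloor n/q\rfloor,$$

$$J=\lceil(nK_*)^{1/2}L^{-5/4}\rceil,\qquad D=\lceil(1+L^{-1/4})JL/Q\rceil .$$

Visits take place on the grid $s_j=G^{-1}(j/J)$, $j=0,\ldots,J$. Form $r$ teams of $q$ subjects, ignoring any subjects left over. Schedule the teams independently of each other and of the responses, as follows.

1. Draw a stationary renewal process on the integers whose gap equals $d$ with probability proportional to $1/d$, for $d=1,\ldots,D$.
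2. Its points cut $(0,J]$ into pieces. If there are more than $Q$ pieces, draw again.
3. Map the pieces to $(0,1]$ by $j\mapsto s_j$. Give the first $K_*$ pieces to the first member of the team, the next $K_*$ to the second, and so on. Visit each member at the endpoints of his or her pieces.

Each subject has at most $K_*+1\le K$ visits. The gaps are spread almost evenly on a logarithmic scale, the shortest having length $n^{-1/2+o(1)}$.

Let $\mathcal I_i$ be the partition of $(0,1]$ drawn for team $i$. Let $N_i^*$ be the process that counts, on each piece, the events of the member holding that piece. Then $N_i^*(I)$ is observed for each $I\in\mathcal I_i$. Here and below, $F(I)$ denotes the increment of $F$ over $I$. Put $\bar N^*=r^{-1}\sum_iN_i^*$, which equals $\bar N_n$ when $q=1$.

### 3.2. The weight function

Let $\hat\Lambda_n$ minimize

$$\sum_{i=1}^r\sum_{I\in\mathcal I_i}\frac{\{N_i^*(I)-\Lambda(I)\}^2}{G(I)} \tag{3.1}$$

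over nondecreasing functions with $\Lambda(0)=0$. Let $\bar\Lambda_n$ be the minimizer without the monotonicity constraint.

These are the hat and bar estimators of Hu, Lagakos and Lockhart (2009). For a subject seen at $T_1<\cdots<T_k$, the weight is

$$\mathbf W=\Omega'\,\mathrm{diag}\{0,\,1/\Delta G(T_2),\ldots,1/\Delta G(T_k)\}\,\Omega,$$

where $\Omega$ is their differencing matrix. This is their $\mathbf W^*_{GCI}$ with two changes: $G$ replaces the unknown $\Lambda_0$, and the count accumulated before the first visit gets weight zero. Groeneboom (2025) experiments with similar reciprocal-length weights for interval censoring. Neither our scheme nor our weight uses $\gamma$, $M$, $C_0$ or an estimated covariance.

Put $\alpha_n=(\log n)^{3/2}/(2\pi\sqrt{K_*})$. Then $\alpha_n-a_n\to0$.

**Theorem 2.** *Fix $g\in\mathcal G$ and a sequence $K=K_n\ge2$. Under the scheme of Section 3.1, the following hold uniformly over $\mathcal P$.*

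*(i) With probability tending to one, $\hat\Lambda_n$ and $\bar\Lambda_n$ are uniquely determined and equal on the grid.*

*(ii) There are variables $\zeta_n\ge0$ with $\mathrm E\zeta_n=o(\alpha_n/\sqrt n)$ such that*

$$\|\hat\Lambda_n-\Lambda_0\|_\infty\le\sup_t\Big\{|\bar N^*(t)-\Lambda_0(t)|+\alpha_n\sqrt{\frac M{n\,g(t)}}\Big\}+\zeta_n .$$

*(iii) $\mathrm E\|\bar N^*-\Lambda_0\|_\infty=O(1/\sqrt n)+o(\alpha_n/\sqrt n)$.*

*(iv) If $K/\log^3n\to\infty$, then $\sqrt n\,\|\hat\Lambda_n-\bar N_n\|_\infty\to0$ in probability.*

The proof is in Appendix C. Part (i) parallels the automatic ordering found by Tang, Banerjee and Kosorok (2012) for current status data on a coarse grid. It shows that, with high probability, solving one linear system suffices to compute $\hat\Lambda_n$.

## 4. Choices of the Number of Visits

### 4.1. Few visits

If $K=o(\log^3n)$, Theorems 1 and 2 show that $\hat\Lambda_n$ with $g\equiv1$ is asymptotically minimax over $\mathcal P$. In particular, two visits per subject give uniform error of order $n^{-1/2}\log^{3/2}n$. No other weight, estimator or response-dependent scheme improves the leading constant of the maximum risk.

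By Theorem 2 and Markov's inequality, for each $\epsilon>0$ the band $\hat\Lambda_n\pm(1+\epsilon)a_n\sqrt{M/n}$ then contains the whole of $\Lambda_0$ with probability tending to one, uniformly over $\mathcal P$.

### 4.2. Matching continuous observation

Under continuous observation, the maximum risk of $\bar N_n$ over $\mathcal P_0$ is asymptotic to $\sqrt{\pi M/(2n)}$.

**Corollary 1.** *Let $K=K_n\ge2$. For $\mathcal Q=\mathcal P_0$ or $\mathcal P$, we have $R_n(K;\mathcal Q)=O(n^{-1/2})$ if and only if $\liminf K/\log^3n>0$. Moreover, $R_n(K;\mathcal P_0)\sim\sqrt{\pi M/(2n)}$ if and only if $K/\log^3n\to\infty$.*

**Proof.** By Theorem 1 and (2.2), it is enough to show that $\Psi(a)\ge\Psi(0)+ca$ for some $c>0$. The maximizer of $|\mathbb B|$ is either the maximizer or the minimizer of $\mathbb B$. Both have the arcsine law, so it has a density, say $h$. Evaluate the supremum in (2.1) at this point. Hölder's inequality gives $\int hg^{-1/2}\ge(\int h^{2/3})^{3/2}>0$ for all $g\in\mathcal G$. ∎

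## 5. Final Remarks

The factor $\log^{3/2}n$ has three sources, each contributing $\sqrt{\log n}$. Visits must be shared among about $L$ scales of gap length, the errors from those scales add, and the maximum is taken over about $e^L$ locations.

The error terms in our results decay only as powers of $\log n$, and we have not examined finite-sample performance. The scheme also needs accurate counts over short intervals. For the class $\mathcal P$ with $K$ of order $\log^3n$ or larger, we obtain the order of the minimax risk but not its constant. We do not have a closed form for $\Psi(a)$ when $a>0$.

## Appendix. Technical Details

We write $\preceq$ for the positive semidefinite order, $\mathrm I$ for the identity, and $Z$ for a standard Gaussian vector. Inner products of functions are those of $L_2[0,1]$. Positive constants $c$ and $C$ may change from line to line. Quoted results are collected in Appendix B.

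### A. Proof of Theorem 1

If $X$ and $X'$ are centered Gaussian and $\varphi$ is convex, Jensen's inequality gives

$$\mathrm{Cov}(X)\succeq\mathrm{Cov}(X')\quad\Longrightarrow\quad\mathrm E\varphi(X)\ge\mathrm E\varphi(X'). \tag{A.1}$$

We need three lemmas. The first replaces a posterior distribution by a Gaussian one. Its argument is that of Hargé (2004), with the curvature inequality reversed.

**Lemma 1.** *Let $\nu\propto e^{-U}$ be a probability measure on a Euclidean space, with mean $\mu$. Suppose that $U$ is smooth and $c\,\mathrm I\preceq\nabla^2U\preceq H$, for some $c>0$ and a constant matrix $H$. Then $\int\varphi\,d\nu\ge\mathrm E\varphi(\mu+H^{-1/2}Z)$ for every convex Lipschitz $\varphi$.*

**Proof.** By a linear change of variables, take $H=\mathrm I$. By mollification, take $\varphi$ smooth with bounded Hessian. By Lemma 4, the Brenier map from the law of $Z$ to $\nu$ is Lipschitz, and its inverse is 1-Lipschitz. The map is therefore $z+\nabla\psi(z)$, with $\psi$ convex, $\nabla\psi$ Lipschitz and $\mathrm E\nabla\psi(Z)=\mu$. Convexity gives

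$$\int\varphi\,d\nu\ge\mathrm E\varphi(\mu+Z)+\mathrm E\langle\nabla\varphi(\mu+Z),\nabla\psi(Z)-\mu\rangle .$$

By (B.1), the last term equals $\int_0^1\mathrm E\,\mathrm{tr}\{\nabla^2\varphi(\mu+Z)\nabla^2\psi(Z_\rho)\}\,d\rho$, which is nonnegative. ∎

The next lemma allows information matrices to be averaged over a symmetry group, as in classical design theory (Kiefer (1975)).

**Lemma 2.** *If $\varphi$ is convex and Lipschitz, then $H\mapsto\mathrm E\varphi(H^{-1/2}Z)$ is convex on the positive definite matrices.*

**Proof.** Given $H_0$ and $H_1$, choose $A$ such that $A'H_0A=\mathrm I$ and $A'H_1A=\Delta$ is diagonal. Then $X_0=AZ$ and $X_1=A\Delta^{-1/2}Z$ have covariances $H_0^{-1}$ and $H_1^{-1}$. Since $x^{-1/2}$ is convex, for $0\le\theta\le1$,

$$\mathrm{Cov}\{(1-\theta)X_0+\theta X_1\}\succeq A\{(1-\theta)\mathrm I+\theta\Delta\}^{-1}A'=\{(1-\theta)H_0+\theta H_1\}^{-1}.$$

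Apply (A.1) and the convexity of $\varphi$. ∎

The third lemma supplies the constant. It uses a multiscale second moment argument (see Kistler (2015)), followed by concentration in the manner of Frieze (1990).

**Lemma 3.** *Let $H$ be a positive definite operator on the real trigonometric polynomials of period one, mean zero and degree at most $m$. Let $f=H^{-1/2}Z$. As $m\to\infty$, uniformly in $H$,*

$$\mathrm E\max_t\int_0^tf\ \ge\ \{1-o(1)\}\frac{\sqrt2\,(\log m)^{3/2}}{\pi\sqrt{\mathrm{tr}\,H}} .$$

**Proof.** By scaling, take $\mathrm{tr}\,H=1$. Let $F$ be the primitive of $f$ with $\int_0^1F=0$. It differs from $\int_0^tf$ by a centered random constant, so it suffices to bound $\mathrm E\max F$.

The functional $f\mapsto\max F$ is convex and invariant under rotations of the circle. By Lemma 2, we may replace $H$ by the average of its conjugates under rotations through multiples of $1/(2m+1)$. The averaged operator acts as a scalar $h_k$ on the sine and cosine of frequency $k$, and $2\sum h_k=1$.

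Fix $\epsilon\in(0,1)$ and an integer $s$. Delete frequency one, and add $\epsilon/(k\log m)$ to each remaining $h_k$. By (A.1), neither change increases $\mathrm E\max F$. Now $2\sum h_k\le1+2\epsilon$, and $F$ is stationary with covariance $\sum_{k=2}^mc_k\cos2\pi kt$, where

$$c_k=\frac1{2\pi^2k^2h_k}\le\frac{\log m}{\epsilon k},\qquad\mathrm{Var}\,F(t)\le\frac{(\log m)^2}\epsilon . \tag{A.2}$$

Put $\ell=(\log m)/s$. For $l=1,\ldots,s$, let $F_l$ be the part of $F$ with frequencies $e^{(l-1)\ell}<k\le e^{l\ell}$. These parts are independent. Write $v_l$ for the variance of $F_l$, $\rho_l$ for its correlation function, and $\tau_l$ for the sum of $2h_k$ over its frequencies.

The sum of $1/k$ over these frequencies is at least $\ell-1$. The Cauchy–Schwarz inequality thus gives $v_l\ge(\ell-1)^2/(\pi^2\tau_l)$. Since $\sum\tau_l\le1+2\epsilon$, Jensen's inequality yields

$$x:=\sqrt{2\ell}\sum_{l=1}^s\sqrt{v_l}\ \ge\ \Big(1-\frac1\ell\Big)\frac{\sqrt2\,(\log m)^{3/2}}{\pi\sqrt{1+2\epsilon}} . \tag{A.3}$$

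By Parseval's identity, $\int_0^1\rho_l^2$ is at most $v_l^{-1}$ times the largest $c_k$ occurring in $F_l$. By (A.2), this is $O(1/\ell)\,e^{-(l-1)\ell}$. Hence, for large $m$,

$$\big|\{t:|\rho_l(t)|>\ell^{-1/3}\}\big|\le e^{-(l-1)\ell}. \tag{A.4}$$

Let $E_t$ be the event that $F_l(t)\ge\sqrt{2\ell v_l}$ for every $l$, and let $Y=\int_0^11_{E_t}\,dt$. Then $\mathrm EY=p^s$, where $p=e^{-\ell+o(\ell)}$ is the probability that a standard normal variable exceeds $\sqrt{2\ell}$.

Suppose two standard normal variables are jointly Gaussian with correlation $\rho$, where $|\rho|\le\ell^{-1/3}$. By considering their sum, we see that both exceed $\sqrt{2\ell}$ with probability at most $e^{-2\ell/(1+\rho)}=p^2e^{o(\ell)}$. Let $l(t)$ be the largest $l$ with $|\rho_l(t)|>\ell^{-1/3}$, or zero if there is none. Then $\mathrm P(E_0\cap E_t)\le p^{2s-l(t)}e^{o(\ell)}$. Stationarity and (A.4) give

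$$\frac{\mathrm EY^2}{(\mathrm EY)^2}\le e^{o(\ell)}\Big\{1+\sum_{l=1}^se^{-(l-1)\ell}p^{-l}\Big\}=e^{\ell+o(\ell)} .$$

Thus $\mathrm P(\max F\ge x)\ge\mathrm P(Y>0)\ge e^{-2\ell}$ for large $m$. Gaussian concentration and (A.2) now imply

$$\mathrm E\max F\ge x-2\{\ell\,\mathrm{Var}\,F(0)\}^{1/2}\ge x-\frac{2(\log m)^{3/2}}{\sqrt{\epsilon s}} .$$

All these bounds are uniform in $H$. Use (A.3), and let $m\to\infty$, then $s\to\infty$, then $\epsilon\to0$. ∎

**Proof of Theorem 1.** By passing to subsequences, we may assume that $a_n\to a\in[0,\infty]$. Steps 1–4 prove the lower bound for $\mathcal P_0$, and hence for $\mathcal P$. Step 5 proves the upper bounds.

*Step 1: A prior.* Fix a small $\epsilon>0$ such that $1/\epsilon$ is an integer and $(1-2\epsilon)M\ge\gamma$. Divide $(0,1]$ into $\kappa$ equal blocks, where $\kappa\ge\epsilon^{-2}$ is a fixed multiple of $1/\epsilon$. Take $\kappa$ large enough that $\mathrm E\omega\le\epsilon$, where $\omega$ is the largest oscillation of $\mathbb B$ over a block. Call a block *late* if it lies in $(\epsilon,1]$.

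Let $m=\lfloor n^{1/2-\epsilon}\rfloor$. Let $V_0$ consist of the functions constant on each block. For $j=1,\ldots,\kappa$, let $V_j$ be the space of Lemma 3, rescaled to block $j$ and extended by zero. The orthogonal sum $V=\bigoplus_{j=0}^\kappa V_j$ has dimension $d=\kappa(2m+1)$. The squares of an orthonormal basis of $V$ sum to $d$ at each point, so $\|f\|_\infty\le\sqrt d\,\|f\|_2$ on $V$.

Let $f$ be centered Gaussian on $V$ with covariance $\sigma^2\mathrm I$, where $\sigma^2=1/(dn^\epsilon)$. Each $f(t)$ has variance $n^{-\epsilon}$. By Bernstein's inequality for trigonometric polynomials, $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $O(d)$ fixed points. Hence $\|f\|_\infty\to0$ in probability.

Our prior is this law conditioned on $\mathcal C=\{\|f\|_\infty\le\epsilon M\}$. Given $f$, the processes are Poisson with rate $(1-\epsilon)M+f$, so they belong to $\mathcal P_0$. Write $\Lambda_f$ for their mean function.

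*Step 2: Curvature of the posterior.* Fix any scheme. Its $l$th step reveals a count $Y_l$ over an interval $I_l$ that starts at the chosen subject's previous visit, or at zero. We discard visits at time zero, which reveal nothing. Given $f$ and the past, $Y_l$ is Poisson with mean $\Lambda_f(I_l)$. The selection rule does not involve $f$, so the likelihood is proportional to $\prod_le^{-\Lambda_f(I_l)}\Lambda_f(I_l)^{Y_l}$.

Let $u_l$ be the projection of $1_{I_l}/|I_l|$ on $V$. Then $\|u_l\|_2^2\le\min(d,1/|I_l|)$. Choose a smooth function $\phi$ on $\mathbb R$ that equals $-\log$ on $[(1-2\epsilon)M,\infty)$ and satisfies $0\le\phi''\le\{(1-3\epsilon)M\}^{-2}$. The posterior is $\nu(\cdot\mid\mathcal C)$, where $\nu\propto e^{-U}$ on $V$ and

$$U(f)=\frac{\|f\|_2^2}{2\sigma^2}+\sum_l\Big[|I_l|\langle f,u_l\rangle+Y_l\,\phi\{(1-\epsilon)M+\langle f,u_l\rangle\}\Big].$$

Writing $(\cdot)_+$ for the positive part of a symmetric operator, define

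$$S=\sum_l|I_l|u_lu_l',\qquad H=S+M\sigma^{-2}\mathrm I+\Big(M^{-1}\sum_lY_lu_lu_l'-S\Big)_+ .$$

Both are functions of the data, and

$$\sigma^{-2}\mathrm I\preceq\nabla^2U\preceq\frac H{(1-3\epsilon)^2M}. \tag{A.5}$$

Let $H_{jj}$ be the compression of $H$ to $V_j$. We claim that, with probability tending to one uniformly over schemes,

$$H\preceq(1+\epsilon)n\,\mathrm I,\qquad\sum_{j\text{ late}}\mathrm{tr}\,H_{jj}\le(1+2\epsilon)n(K-1). \tag{A.6}$$

The intervals of any one subject are disjoint, so $S\preceq n\mathrm I$. Each interval contributes at most one to $\sum_{j\text{ late}}\mathrm{tr}\,S_{jj}$. A subject's first interval $(0,T]$ contributes nothing if $T\le\epsilon$. If $T>\epsilon$, only the block containing $T$ matters, and the contribution is at most $1/(\kappa\epsilon)\le\epsilon$. Therefore $\sum_{j\text{ late}}\mathrm{tr}\,S_{jj}\le n(K-1+\epsilon)$.

Next, $\Delta=\sum_l\{Y_l-\Lambda_f(I_l)\}u_lu_l'$ is a sum of martingale differences. Its Frobenius norm satisfies

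$$\mathrm E\|\Delta\|_F^2=\mathrm E\sum_l\Lambda_f(I_l)\|u_l\|_2^4\le M\min(nd^2,\,nKd).$$

Since $\sum_lY_lu_lu_l'-MS\preceq\Delta$, we obtain

$$\|H-S\|_{\rm op}\le Mdn^\epsilon+\|\Delta\|_F/M=o_p(n),$$

$$\mathrm{tr}(H-S)\le Md^2n^\epsilon+\sqrt d\,\|\Delta\|_F/M=o_p(nK).$$

This proves (A.6).

*Step 3: Reduction to a Gaussian maximum.* By Step 1 and Markov's inequality, with probability tending to one the posterior gives mass at least $1/2$ to $\{\|f\|_\infty\le\epsilon M/2\}$. Assume that it does.

By Lemma 4 and (A.5), $\|f\|_\infty$ has under $\nu$ the law of an $n^{-\epsilon/2}$-Lipschitz function of $Z$. Put $z(x)=\Phi^{-1}\{\nu(\|f\|_\infty\le x)\}$, where $\Phi$ is the standard normal distribution function. Gaussian isoperimetry gives

$$z(x+y)\ge z(x)+yn^{\epsilon/2}\qquad(x,y>0).$$

Our assumption says that $\Phi\{z(\epsilon M)\}\le2\Phi\{z(\epsilon M/2)\}$. Since $\Phi(z+1)>2\Phi(z)$ for $z\le-1$, it follows that $z(\epsilon M/2)>-1$ for large $n$. The last display then gives

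$$\int_{\mathcal C^c}(2M+\|f\|_\infty)\,d\nu=o(1/n).$$

We may take the estimator $\tilde\Lambda$ to have values in $[0,M]$. Its posterior risk is then at least $\int\|\Lambda_f-\tilde\Lambda\|_\infty\,d\nu-o(1/n)$. Apply Lemma 1 with (A.5), and note that $\mathrm E\|h+X\|_\infty\ge\mathrm E\|X\|_\infty$ for fixed $h$ and symmetric $X$. The posterior risk is therefore at least

$$(1-3\epsilon)\sqrt M\,\mathcal M(H)-o(1/n),\qquad\text{where }\ \mathcal M(H)=\mathrm E_Z\sup_t\Big|\int_0^tH^{-1/2}Z\Big|. \tag{A.7}$$

*Step 4: The Gaussian maximum.* We show that, for large $n$, every positive definite $H$ satisfying (A.6) obeys

$$\sqrt n\,\mathcal M(H)\ge(1-C\epsilon)\Psi(a_n), \tag{A.8}$$

with $C$ an absolute constant. Rescale Lemma 3 to block $j$. If a centered Gaussian element of $V_j$ has covariance at least $A^{-1}$, then its primitive has expected maximum over that block at least

$$(1-C\epsilon)\frac{(\log n)^{3/2}}{2\pi\sqrt{\kappa\,\mathrm{tr}\,A}} . \tag{A.9}$$

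Suppose first that $a=\infty$. Some late block has $\kappa\,\mathrm{tr}\,H_{jj}\le(1+2\epsilon)n(K-1)/(1-\epsilon)$. Also $H^{-1}$ dominates the extension of $(H_{jj})^{-1}$ by zero. Thus (A.8) follows from (A.1), (A.9) and (2.2).

Suppose next that $a<\infty$, so that $K\to\infty$. Let $\Pi_0$ be the projection on $V_0$. For $f_0\in V_0$ and $f_1\perp V_0$,

$$2\langle f_0,Hf_1\rangle\le\epsilon n\|f_0\|_2^2+\|\Pi_0Hf_1\|_2^2/(\epsilon n).$$

The last quadratic form has trace at most $4\kappa n/\epsilon=o(nK)$. Hence $H\preceq(1+2\epsilon)n\,\mathrm I_{V_0}\oplus\tilde H$, where $\tilde H$ is positive definite on $V_0^\perp$ and

$$\sum_{j\text{ late}}\mathrm{tr}\,\tilde H_{jj}\le(1+3\epsilon)n(K-1).$$

By (A.1), $\mathcal M(H)\ge\mathrm E\|X_0+X_1\|_\infty$ with $X_0$ and $X_1$ independent. Here $X_0$ linearly interpolates $\mathbb B/\sqrt{(1+2\epsilon)n}$ between block endpoints, and $X_1$ is the primitive of $\tilde H^{-1/2}Z$ that vanishes at zero.

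On late block $j$, set $g=\kappa\,\mathrm{tr}\,\tilde H_{jj}/\{(1+3\epsilon)n(K-1)\}$, so that $\int_\epsilon^1g\le1$. On this block $X_1$ depends only on the $V_j$ component, whose covariance is at least $(\tilde H_{jj})^{-1}$. By (A.9), both $X_1$ and $-X_1$ have expected maximum there at least $(1-C\epsilon)a_n/\sqrt{ng}$. Condition on $\mathbb B$, and choose the block and the sign accordingly. This gives

$$\sqrt n\,\mathcal M(H)\ge(1-C\epsilon)\,\mathrm E\sup_{\epsilon<t\le1}\Big\{|\mathbb B(t)|+\frac{a_n}{\sqrt{g(t)}}\Big\}-2\,\mathrm E\omega .$$

By Jensen's inequality, replacing $\mathbb B(t)$ by $\mathbb B(t)-\mathbb B(\epsilon)$ does not increase the expected supremum. Rescale $(\epsilon,1]$ to $(0,1]$, and approximate the step function $g$ from above in $L_1$ by continuous functions. The expected supremum is then seen to be at least $\sqrt{1-\epsilon}\,\Psi(a_n)$. Since $\Psi\ge1$ and $\mathrm E\omega\le\epsilon$, (A.8) follows.

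The maximum risk is at least the Bayes risk. Combining (A.6)–(A.8) and letting $\epsilon\to0$ proves the lower bound in (2.3).

*Step 5: Upper bounds.* Theorem 2(ii) and (iii), with $g\equiv1$, give

$$\sqrt n\,R_n(K;\mathcal P)\le\{1+o(1)\}\sqrt M\,a_n+O(1).$$

With the lower bound and (2.2), this proves everything except the upper bound in (2.3) when $a<\infty$.

In that case $q=1$ for large $n$, and $\alpha_n\to a$. For Poisson processes, $n\bar N_n$ is a unit Poisson process evaluated at $n\Lambda_0$. By the functional central limit theorem and Doob's inequality, $\sqrt n(\bar N_n-\Lambda_0)$ can be coupled with $\mathbb B\circ\Lambda_0$ so that their expected uniform distance tends to zero, uniformly over $\mathcal P_0$. Since $Mt-\Lambda_0(t)$ is nondecreasing, (A.1) allows us to replace $\mathbb B\circ\Lambda_0$ by $\sqrt M\,\mathbb B$ in an upper bound. Theorem 2(ii) therefore gives, for each $g\in\mathcal G$,

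$$\limsup\sqrt{n/M}\,R_n(K;\mathcal P_0)\le\mathrm E\sup_t\{|\mathbb B(t)|+a/\sqrt{g(t)}\}.$$

Take the infimum over $g$ and use the continuity of $\Psi$. ∎

### B. Results quoted from the literature

**Lemma 4** (Caffarelli (2000); in this form, Chewi and Pooladian (2023)). *Let $e^{-U_1}$ and $e^{-U_2}$ be smooth probability densities on $\mathbb R^d$, with $\nabla^2U_1\preceq\beta_1\mathrm I$ and $\nabla^2U_2\succeq\beta_2\mathrm I$, where $\beta_2>0$. The Brenier map, which is the gradient of a convex function carrying the first law to the second, is $\sqrt{\beta_1/\beta_2}$-Lipschitz.*

**Lemma 5** (Tropp (2012)). *Let $X_i$ be independent $J\times J$ matrices with $0\preceq X_i\preceq D\,\mathrm I$ and $\sum\mathrm EX_i\succeq\mu\mathrm I$. For $0<\delta<1$, the inequality $\sum X_i\succeq(1-\delta)\mu\mathrm I$ fails with probability at most $J\exp\{-\delta^2\mu/(2D)\}$.*

For Lipschitz functions $u$ and $v$ (Bobkov, Götze and Houdré (2001)),

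$$\mathrm{Cov}\{u(Z),v(Z)\}=\int_0^1\mathrm E\langle\nabla u(Z),\nabla v(Z_\rho)\rangle\,d\rho, \tag{B.1}$$

where $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,\tilde Z$ and $\tilde Z$ is an independent copy of $Z$.

We also use three standard Gaussian inequalities (Boucheron, Lugosi and Massart (2013)).

- *Isoperimetry.* The $y$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+y)$.
- *Concentration.* The maximum of a continuous centered Gaussian process with variances at most $v$ exceeds its mean by $y$ with probability at most $e^{-y^2/(2v)}$.
- *Sudakov–Fernique.* Increasing all increment variances of a centered Gaussian process does not decrease its expected maximum.

### C. Proof of Theorem 2

Change time by $G$. The grid becomes $\{j/J\}$, and the denominators in (3.1) become $|I|$. The rate, still written $\lambda_0$, is bounded away from zero and is at most the continuous function $b(t)=M/g\{G^{-1}(t)\}$. Condition B holds with a new constant, still written $C_0$.

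Put $v=L^2/(\pi^2nK_*)$. The definitions in Section 3.1 give

$$2Lv=\alpha_n^2/n,\quad J^2v\asymp L^{-1/2},\quad D/r\asymp Jv/L,\quad D/J=O(L^{-3/2}),\quad rv=O(L^{-1/2}). \tag{C.1}$$

Both $\log J$ and $\log D$ equal $L+O(\log L)$.

Let $\mathcal H$ be the space of functions constant on the $J$ grid cells. For a grid point $t$, write $1_t=1_{(0,t]}$. Let $P_i$ be the orthogonal projection on $\mathcal H$ that averages over each piece of $\mathcal I_i$, and now let $S=\sum_iP_i$. Then $S\preceq r\mathrm I$. If $S$ is invertible, the normal equations for (3.1) give

$$\bar\Lambda_n(t)=\sum_i\int P_iS^{-1}1_t\,dN_i^* . \tag{C.2}$$

*Step 1: Information in the schedule.* The mean renewal gap is $\mu=D/\sum_{d\le D}d^{-1}$, and $Q\mu=J[1+\{1+o(1)\}L^{-1/4}]$. Before any redrawing, $(k,k+d]$ is a renewal interval with probability $1/(Dd)$.

Condition on this event, for an interval that meets $(0,J]$. List the gaps to its left until zero is reached or passed, and then list the gaps to its right. The resulting sequence is i.i.d. If the partition has more than $Q$ pieces, the first $Q$ terms sum to at most $J+2D$. Each term has second moment at most $D\mu$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds the conditional probability of rejection by

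$$\exp\Big\{-\frac{(Q\mu-J-2D)^2}{2QD\mu}\Big\}\le\exp\Big(-\frac{cJ}{D\sqrt L}\Big)\le n^{-c}.$$

Thus each such interval occurs in the accepted draw with probability at least $(1-n^{-c})/(Dd)$.

For $f\in\mathcal H$, extend its cell values $f_1,\ldots,f_J$ by zero, and put $\hat f(x)=\sum_jf_je^{\mathrm ijx}$. Intersecting an interval with $(0,J]$ can only shorten it. Hence $\mathrm EP_i\succeq(1-n^{-c})S_0$, where

$$\langle f,S_0f\rangle=\frac1{JD}\sum_{d=1}^D\frac1{d^2}\sum_{k\in\mathbb Z}\Big(\sum_{j=k+1}^{k+d}f_j\Big)^2=\frac1{2\pi J}\int_{-\pi}^\pi|\hat f|^2p,$$

$$p(x)=\frac1D\sum_{d=1}^D\frac{\sin^2(dx/2)}{d^2\sin^2(x/2)} .$$

The term $d=1$ shows that $S_0\succeq\mathrm I/D$. Apply Lemma 5 to $S_0^{-1/2}P_iS_0^{-1/2}$, with $\delta=n^{-1/8}$. Outside an event of probability at most $\exp(-n^{1/5})$,

$$S\succeq(1-n^{-c})\,rS_0,\qquad\|S^{-1}\|_{\rm op}\le2D/r\le CJv/L. \tag{C.3}$$

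In Steps 2–5 we condition on a schedule satisfying (C.3).

*Step 2: The variance constant.* Let $t=j/J$. Define $y_k=1$ for $1\le k\le j$, $y_k=1+k/D$ for $-D\le k\le0$, and $y_k=0$ otherwise. Then $\langle1_t,f\rangle=J^{-1}\sum y_kf_k$ for $f\in\mathcal H$. The Cauchy–Schwarz inequality and Parseval's identity give

$$J\langle1_t,S_0^{-1}1_t\rangle\le\frac1\pi\int_0^\pi\frac{|\hat y|^2}p\le j+D+\frac1\pi\int_0^\pi|\hat y|^2\Big(\frac1p-1\Big). \tag{C.4}$$

Taking differences of $y$ shows that

$$2\sin(x/2)\,|\hat y(x)|\le1+\min\{1,\pi/(Dx)\},\qquad0<x\le\pi.$$

For $x\le8/D$, the $d$th summand in $p$ is at least $1-d^2x^2/12$. Thus $1-p\le D^2x^2/12$, and the terms with $d\le D/4$ give $p\ge c$. This range contributes $O(D)$ to the last integral in (C.4).

For $8/D\le x\le\pi$, use the identity $\sum_{d\ge1}d^{-2}\sin^2(dx/2)=x(2\pi-x)/8$. It gives

$$D\,p(x)\sin^2(x/2)\ge\frac{\pi x}4\Big(1-\frac x{2\pi}-\frac4{\pi Dx}\Big),$$

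and the factor in parentheses exceeds $1/3$. On this range, therefore,

$$\frac{|\hat y(x)|^2}{p(x)}\le\frac D{\pi x}\Big(1+Cx+\frac C{Dx}\Big).$$

So the right side of (C.4) is at most $j+\pi^{-2}D\log D+CD$.

Put $\Gamma=S^{-1}-\mathrm I/r\succeq0$. By (C.3) and the definition of $D$,

$$\rho:=\max_t\langle1_t,\Gamma1_t\rangle\le\{1+o(1)\}v, \tag{C.5}$$

where the maximum is over the grid.

Fix a grid point $t$, and put $\psi=\Gamma1_t$ and

$$e_i=P_iS^{-1}1_t-1_t/r=P_i\psi-(\mathrm I-P_i)1_t/r .$$

Then $\sum_ie_i=0$ and $\sum_i\|e_i\|_2^2=\langle1_t,\Gamma1_t\rangle\le\rho$. Equation (C.2) becomes

$$\bar\Lambda_n(t)=\bar N^*(t)+\xi(t),\qquad\xi(t)=\sum_i\int e_i\,d(N_i^*-\Lambda_0). \tag{C.6}$$

Moreover $\|\psi\|_\infty^2\le J\|\psi\|_2^2\le J\|\Gamma\|_{\rm op}\,\rho$. By (C.1) and (C.3),

$$\max_i\|e_i\|_\infty\le\|\psi\|_\infty+1/r\le C\sqrt v\,L^{-3/4}. \tag{C.7}$$

*Step 3: Localization.* We show that the $e_i$ concentrate near $t$, using a discrete form of the Caccioppoli inequality. This is why dependence between events does not affect the constant.

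Let $w(s)=\int_0^s\psi$. At grid points, $|w(s)|=|\langle1_s,\Gamma1_t\rangle|\le\rho$. Put $\delta=L^{-1/8}$, which exceeds $D/J$ for large $n$. Let $\chi$ be $\delta^{-1}$-Lipschitz, equal to zero for $|s-t|\le\delta$ and to one for $|s-t|\ge2\delta$.

The function $S\psi=r^{-1}\sum_i(\mathrm I-P_i)1_t$ is supported within $D/J$ of $t$. It is therefore orthogonal to the derivative of the linear interpolant of $\chi^2w$ on the grid. In other words,

$$\sum_i\sum_{I\in\mathcal I_i}\frac{w(I)\,(\chi^2w)(I)}{|I|}=0 .$$

For $I=(x,y]$, the numerator equals $\{(\chi w)(I)\}^2-w(x)w(y)\{\chi(I)\}^2$. Consequently

$$\sum_i\sum_{I\in\mathcal I_i}\frac{\{(\chi w)(I)\}^2}{|I|}\le\frac{r\rho^2}{\delta^2}=O(vL^{-1/4}).$$

If $s\in I\in\mathcal I_i$ and $|s-t|>3\delta$, then $e_i(s)=(\chi w)(I)/|I|$. Hence $\sum_i\int_{|s-t|>3\delta}e_i^2=o(v)$. Split each of the following integrals at $|s-t|=3\delta$, using the continuity of $b$ in the first and the Cauchy–Schwarz inequality in the second. Uniformly in $t$,

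$$\sum_i\int e_i^2\lambda_0\le\{b(t)+o(1)\}v,\qquad\sum_i\|e_i\|_1^2=o(v). \tag{C.8}$$

*Step 4: The maximum.* Given the schedule, the $N_i^*$ are independent with mean function $\Lambda_0$. They satisfy Condition B. Indeed, their factorial moment densities are products of those of the team members, and $\prod k_j!\le(\sum k_j)!$.

Let $h$ be a bounded measurable function. Expand the product of $1+(e^h-1)$ over the events of $N_i^*$. If $\|h\|_\infty$ is below a small constant $c_0$, Condition B makes the expansion absolutely convergent and gives

$$\mathrm E\exp\Big(\int h\,dN_i^*\Big)\le1+\int(e^h-1)\lambda_0+\sum_{k\ge2}(C_0\|e^h-1\|_1)^k.$$

It follows that

$$\log\mathrm E\exp\Big\{\int h\,d(N_i^*-\Lambda_0)\Big\}\le\frac{1+\|h\|_\infty}2\int h^2\lambda_0+C\|h\|_1^2 . \tag{C.9}$$

Take $h=\pm\theta e_i/\sqrt{b(t)}$, with $\theta=\sqrt{2L/v}$. By (C.7), $\|h\|_\infty=O(L^{-1/4})$. Put $\Xi=\max_t|\xi(t)|/\sqrt{b(t)}$, the maximum being over the grid. From (C.8) and (C.9),

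$$\mathrm Ee^{\theta\Xi}\le2(J+1)e^{L+o(L)}=e^{2L+o(L)} .$$

Thus $\mathrm P\{\Xi>(1+x)\sqrt{2Lv}\}\le e^{o(L)-2xL}$ for all $x>0$. Integrating the minimum of this bound and one, we get

$$\mathrm E(\Xi-\alpha_n/\sqrt n)_+=o(\alpha_n/\sqrt n). \tag{C.10}$$

*Step 5: Monotonicity.* Let $A$ be a grid cell, and put $h_i=P_iS^{-1}1_A$. Then

$$\bar\Lambda_n(A)-\Lambda_0(A)=\sum_i\int h_i\,d(N_i^*-\Lambda_0).$$

Here $\|h_i\|_\infty\le\|S^{-1}\|_{\rm op}$ and $\sum_i\|h_i\|_2^2\le\|S^{-1}\|_{\rm op}/J$, while $\Lambda_0(A)\ge c/J$. Apply (C.9) to $-c_1h_i/\|S^{-1}\|_{\rm op}$, for a small constant $c_1$. By (C.1) and (C.3),

$$\mathrm P\{\bar\Lambda_n(A)<0\}\le\exp\Big(-\frac c{J\|S^{-1}\|_{\rm op}}\Big)\le\exp(-cL^{3/2}).$$

When $S$ is invertible, (3.1) is strictly convex in the grid values. A union bound over the cells shows that $\hat\Lambda_n=\bar\Lambda_n$ on the grid, except with probability smaller than every power of $1/n$. The failure of (C.3) is equally negligible. This proves (i).

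*Step 6: Conclusion.* The function $\hat\Lambda_n$ is monotone and $\Lambda_0$ is Lipschitz. Their uniform distance therefore exceeds their maximum distance on the grid by at most $C/J$, which is $o(\alpha_n/\sqrt n)$. Outside the exceptional events of Step 5, (ii) now follows from (C.6) and (C.10).

To handle those events, compare (3.1) at $\hat\Lambda_n$ with its value at zero. The Cauchy–Schwarz inequality on the first team's partition gives

$$\{\hat\Lambda_n(1)-N_1^*(1)\}^2\le J\sum_iN_i^*(1)^2 .$$

So $\mathrm E\hat\Lambda_n(1)^2$ grows at most polynomially in $n$, and the exceptional events contribute $o(1/n)$ to $\mathrm E\zeta_n$. This proves (ii).

For (iii), condition on the schedule and symmetrize with independent standard normal multipliers $Z_i$. Given the paths, the increment of $\sum_iZ_iN_i^*$ over $(s,t]$ has variance at most $\sum_iN_i^*(t)^2-\sum_iN_i^*(s)^2$. The Sudakov–Fernique comparison with a time-changed Brownian motion gives

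$$\mathrm E\|\bar N^*-\Lambda_0\|_\infty\le\frac Cr\,\mathrm E\Big\{\sum_iN_i^*(1)^2\Big\}^{1/2}\le\frac C{\sqrt r}.$$

If $q=1$, this is $O(1/\sqrt n)$. If $q>1$, then $Q\le2L^{5/2}$, and it is $O(L^{-1/4}\alpha_n/\sqrt n)$.

Under the hypothesis of (iv), $q=1$ for large $n$ and $\alpha_n\to0$. By (i), (C.6) and (C.10), $\hat\Lambda_n-\bar N_n$ is $o_p(n^{-1/2})$ uniformly on the grid. Applying (C.9) to $c_01_A/2$ shows that, with probability tending to one, $\bar N_n(A)\le C/J=o(n^{-1/2})$ for every cell $A$. Both functions are monotone, so (iv) follows. ∎
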